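\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\hF}{\widehat{F}}
\newcommand{\proof}{\noindent{\bf Proof.}~}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf A short proof for nonparametric\\[0.5ex] estimates of low bias}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Withers and Nadarajah used formal expansions to obtain, for
every $p$, an iterative estimate of a smooth functional of $k$ distributions
with bias $O(n^{-p})$, where $n$ is the smallest sample size.
We give a short and complete proof.
The estimate is written as a Taylor polynomial whose centre is moved from the
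true distribution to the empirical one, one observation at a time.
Each step contributes a term of mean zero and a term of mean size $O(n^{-p})$
divided by the size of that observation's sample.
No moment inequality, convergence of the empirical distribution or prior
expansion of the bias is needed.
The iteration, the explicit estimates for $p\leq 4$ and the unbiased estimates
of polynomial functionals follow as corollaries.

\noindent
{\bf AMS 2000 Subject Classifications:}~~Primary 62G05; Secondary 62G20.

\noindent
{\bf Keywords and Phrases:}~~Bias reduction; Lindeberg's method; Multisample;
Nonparametric; Unbiased estimate; von Mises derivatives.

\section{Introduction and summary}

Let $\hF=(\hF_1,\ldots,\hF_k)$ be the empirical distributions of independent
random samples of sizes $n_1,\ldots,n_k$ from $F=(F_1,\ldots,F_k)$.
Set $n=\min n_a$, $N=\sum n_a$ and $\lambda_a=n/n_a$.
Withers and Nadarajah (2010) estimate a smooth functional $T(F)$ as follows.
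Starting from the expansion
\begin{equation}
ET(\hF)=\sum_{r=0}^{p-1}n^{-r}C_r(F,T)+O(n^{-p}),\qquad C_0(F,T)=T(F),
\label{exp}
\end{equation}
they put
\begin{equation}
T_0=T,\qquad T_i(F)=-\sum_{j=1}^{i}C_j(F,T_{i-j}),\qquad
T_{np}=\sum_{i=0}^{p-1}n^{-i}T_i.
\label{iter}
\end{equation}
Their main result is that $T_{np}(\hF)$ has bias $O(n^{-p})$, together with
explicit formulas for $T_1$, $T_2$, $T_3$ in terms of von Mises derivatives.
For one sample, a rearrangement $S_{np}(\hF)$ is unbiased when $T$ is a
polynomial of degree at most $p$.
They credit the case $k=1$, $p=2$ to Jaeckel (1972).
Their derivation is formal, and its coefficients are carried over from the
parametric calculations of Withers (1987).

The shortest earlier route that we know is that of Withers and Nadarajah (2008).
They expand $T(F)$ in an infinite Taylor series about a fixed $G$, estimate each
term by a $U$-statistic, put $G=\hF$ and truncate.
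This too is formal: for general $T$ the effect of the last two steps on the
expectation is not bounded.
Zhou {\it et al.} (2021) bound it for a function of one mean in a Hilbert space,
and also obtain risk bounds.
Their proof uses a remainder made of Riemann--Liouville integrals, a
decomposition of its tensors into pieces of rank one, and moment bounds for the
norm of the sampling error.
Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) treat Banach spaces.
They split the sample, which changes the estimate, and their bounds involve the
norm of the error of a pilot estimate.
For $k=1$, the expansion (\ref{exp}) is proved by Chassagneux {\it et al.} (2022).

The purpose of this paper is to prove the result directly.
We use the truncated Taylor estimate of Withers and Nadarajah (2008), but we
move its centre from $F$ to $\hF$ in $N$ small steps, bringing in one
observation at each step.
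The centre then always stays within $O(n^{-1})$ of the mean of the current data.
So, the remainder is small for an algebraic reason, and there is no sampling
error to bound.
The same algebra gives the coefficients of every $T_i$.

The ingredients are classical.
Replacing one variable at a time is the method of Lindeberg (1922), and Jourdain
and Tse (2021) use this path from $F$ to $\hF$ for a first order expansion.
Differentiating in the centre is the textbook proof of Taylor's theorem; an
integrated version for $U$-statistics is Proposition 2.1 of Zhou {\it et al.}
(2021).
The algebra is the formula for elementary symmetric functions in terms of power
sums (Macdonald, 1995, Section I.2), which Withers and Nadarajah (2008) use in
tabulated form.
What we add is their combination in the proof of Theorem \ref{th:bias}.

Section 2 gives the notation and says what we mean by smooth, a term left
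undefined in Withers and Nadarajah (2010).
Section 3 proves the bias bound.
Section 4 deduces their result, stated as Theorem \ref{th:main}, for all $k$ and
$p$ and with no restriction on the ratios of the sample sizes.
Section 5 covers functions of moments and the number of calculations.
Appendix A gives a product rule, needed only to make sense of (\ref{iter}).

\section{Functional partial derivatives and notation}

We regard $G=(G_1,\ldots,G_k)$ as one measure on the disjoint union of the $k$
sample spaces, giving mass one to each.
Fix a measurable function $w\geq1$ with $\int w\,dF<\infty$.
Let ${\cal G}$ be the convex set of all $G$ with $\int w\,dG<\infty$.
It contains $F$ and every value of $\hF$.

A {\it direction} $H$ is a multiple of a difference of two members of
${\cal G}$, and $\partial_H$ is the derivative in that direction.
For example, if $\mu$ and $\nu$ are distributions on the $a$th sample space that
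integrate $w$, then $\mu-\nu$ is a direction that moves only $G_a$.
In a product $\partial_{H_1}\cdots\partial_{H_r}T(G)$ the directions are held
fixed during the differentiations, even if they are then chosen to depend on $G$.

Call $T:{\cal G}\to R$ {\it $q$-smooth} if it is $q$ times continuously
differentiable on the convex hull of any finite subset of ${\cal G}$, and for
$0\leq r\leq q$
\begin{equation}
\begin{split}
\partial_{H_1}\cdots\partial_{H_r}T(G)
&=\int\cdots\int K_r(G;x_1,\ldots,x_r)\,dH_1(x_1)\cdots dH_r(x_r),\\
|K_r(G;x_1,\ldots,x_r)|&\leq c\Big\{\int w\,dG+w(x_1)+\cdots+w(x_r)\Big\},
\end{split}
\label{smooth}
\end{equation}
where $K_r$ is jointly measurable and $c$ is a constant.
Bounded derivatives correspond to $w=1$.
A $(p+1)$-smooth $T$ whose derivatives of order $p+1$ vanish is a
{\it polynomial of degree at most $p$}.

Suppose $G$, $\mu_j$, $\nu_j$ are random, and dependent in any way, with $EG=F$
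and $E\mu_j=E\nu_j=F_{a_j}$.
Multiplying out the differences in (\ref{smooth}) gives, for $r\leq q$,
\begin{equation}
E\,|\partial_{\mu_1-\nu_1}\cdots\partial_{\mu_r-\nu_r}T(G)|
\leq 2^q(q+1)\,c\int w\,dF.
\label{bound}
\end{equation}
This is the only bound on an expectation that the proof needs.
Constants in $O(\cdot)$ never depend on the sample sizes.

A {\it pattern} is an ordered list $\pi=a_1^{r_1}\cdots a_\ell^{r_\ell}$ with
$\ell\geq0$, $1\leq a_j\leq k$ and $r_j\geq1$.
Set
\[
|\pi|=\sum_j r_j,\qquad |\pi|_a=\sum_{j:\,a_j=a}r_j,\qquad
d(\pi)=\sum_j(r_j-1),\qquad e(\pi)=\#\{j:r_j=1\}.
\]
Call $\pi$ {\it proper} if $e(\pi)=0$.
Since $r\leq2(r-1)$ for $r\geq2$,
\begin{equation}
d(\pi)+e(\pi)\geq|\pi|/2.
\label{count}
\end{equation}
With $\delta_x$ the unit mass at $x$, define
\begin{equation}
T[\pi](G)=\int\cdots\int
\partial_{\delta_{x_1}-G_{a_1}}^{r_1}\cdots
\partial_{\delta_{x_\ell}-G_{a_\ell}}^{r_\ell}T(G)\,
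dG_{a_1}(x_1)\cdots dG_{a_\ell}(x_\ell).
\label{Tpi}
\end{equation}
The integrand is the von Mises derivative of order $|\pi|$, with $x_j$ repeated
$r_j$ times.
So, $T[a^2b^3]$ is the $T(a^2b^3)$ of Withers and Nadarajah (2010).
Writing $(n)_r=n(n-1)\cdots(n-r+1)$, give $\pi$ the weight
\begin{equation}
u_\pi=\frac{1}{\ell!}\,
\frac{\prod_j(-1)^{r_j-1}n_{a_j}/r_j}{\prod_a(n_a)_{|\pi|_a}}
=\frac{1}{\ell!}\prod_j\frac{(-1/n_{a_j})^{r_j-1}}{r_j}
\prod_a\prod_{0\leq v<|\pi|_a}(1-v/n_a)^{-1}.
\label{u}
\end{equation}
This is a power series in $1/n_1,\ldots,1/n_k$ starting at degree $d(\pi)$, so
$u_\pi=O(n^{-d(\pi)})$.
The empty pattern has $u_\pi=1$ and $T[\pi]=T$.

\section{A bound for the bias}

Throughout this section $n\geq m\geq1$ and $T$ is $(m+1)$-smooth.
Number all the observations $X_1,\ldots,X_N$, and let $a(i)$ be the sample
containing $X_i$.
We allow more general ``data'' $y=(y_1,\ldots,y_N)$, where $y_i$ is a
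distribution on sample space $a(i)$ that integrates $w$.
The actual data are $y_i=\delta_{X_i}$.

For a set $A\subset\{1,\ldots,N\}$ with $m_a$ members in sample $a$, put
$(n)_A=\prod_a(n_a)_{m_a}$.
Given $y$ and a {\it centre} $G$ in ${\cal G}$, set
\begin{equation}
D_i=\partial_{y_i-G_{a(i)}},\qquad
Q_r=\sum_{|A|=r}\frac{1}{(n)_A}\prod_{i\in A}D_i,\qquad
\Phi(G,y)=\sum_{r=0}^mQ_rT(G).
\label{Phi}
\end{equation}
Also set $\overline{D}_{a,r}=n_a^{-1}\sum_{i:\,a(i)=a}D_i^r$.

\begin{lemma}
If $H$ moves only one component of $G$, then
\begin{equation}
\frac{d}{dt}\Phi(G+tH,y)\Big|_{t=0}=Q_m\partial_HT(G).
\label{tele}
\end{equation}
Also, for $r\leq m$,
\begin{equation}
Q_r=\sum_{|\pi|=r}u_\pi\,
\overline{D}_{a_1,r_1}\cdots\overline{D}_{a_\ell,r_\ell}.
\label{newton}
\end{equation}
\end{lemma}

\proof
Suppose $H$ moves $G_a$, and differentiate $Q_rT(G)$.
Moving the point at which $T$ is differentiated gives $Q_r\partial_HT(G)$.
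Moving the directions replaces one factor $D_i$ with $a(i)=a$ by $-\partial_H$.
A set $B$ of size $r-1$ with $m_a$ members in sample $a$ is left in this way by
$n_a-m_a$ sets $A$, each having $(n)_A=(n_a-m_a)(n)_B$.
So, the derivative is $(Q_r-Q_{r-1})\partial_HT(G)$, where $Q_{-1}=0$.
Summing over $r$ gives (\ref{tele}).

The $D_i$ commute, so as formal power series in $z_1,\ldots,z_k$,
\[
\prod_{i=1}^N(1+z_{a(i)}D_i)
=\exp\sum_{i=1}^N\log(1+z_{a(i)}D_i)
=\exp\sum_{a=1}^k\sum_{s\geq1}\frac{(-1)^{s-1}n_a}{s}\,
z_a^s\,\overline{D}_{a,s}.
\]
Take the coefficient of $\prod z_a^{m_a}$, divide by $\prod(n_a)_{m_a}$ and sum
over $m_1+\cdots+m_k=r$.
This gives (\ref{newton}).
\done

At the actual data and the centre $\hF$, each $\overline{D}_{a,1}$ is zero.
So, by (\ref{newton}), $\Phi$ is then the statistic
\begin{equation}
\widehat{V}_m=\sum_{\pi\ {\rm proper},\ |\pi|\leq m}u_\pi\,T[\pi](\hF).
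\label{V}
\end{equation}
This is the truncated ``$V$ estimate'' of Withers and Nadarajah (2008).

\begin{theorem}
\label{th:bias}
We have $E\widehat{V}_m=T(F)+O(n^{-\lceil m/2\rceil})$.
If $T$ is a polynomial of degree at most $m$, then $E\widehat{V}_m=T(F)$.
\end{theorem}

\proof
Put $H_i=\delta_{X_i}-F_{a(i)}$ and, for $0\leq j\leq N$,
\[
y^j=(\delta_{X_1},\ldots,\delta_{X_j},F_{a(j+1)},\ldots,F_{a(N)}),\qquad
G^j=F+\sum_{i\leq j}H_i/n_{a(i)}.
\]
Thus $G^j_b$ is the mean of the $y^j_i$ over sample $b$.
We have $\Phi(G^0,y^0)=T(F)$ and $\Phi(G^N,y^N)=\widehat{V}_m$.
So, $\widehat{V}_m-T(F)=\sum_{j=1}^N(\xi_j+\eta_j)$, where
\[
\xi_j=\Phi(G^{j-1},y^j)-\Phi(G^{j-1},y^{j-1}),\qquad
\eta_j=\Phi(G^j,y^j)-\Phi(G^{j-1},y^j).
\]
All these terms are integrable by (\ref{bound}).

No term of $\Phi$ contains $D_j$ twice.
Hence, by (\ref{smooth}), $\xi_j=\int\kappa\,dH_j$ for a function $\kappa$
determined by $X_1,\ldots,X_{j-1}$.
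So, $E\xi_j=0$.

Write $a=a(j)$.
By (\ref{tele}),
\begin{equation}
\eta_j=n_a^{-1}\int_0^1Q_m\partial_{H_j}T(G)\,dt
\qquad\mbox{at } y=y^j,\quad G=G^j-tH_j/n_a.
\label{eta}
\end{equation}
This vanishes for a polynomial of degree at most $m$, which proves the second
claim.

In general, expand $Q_m$ by (\ref{newton}).
The operator $\overline{D}_{b,1}$ is the derivative in the direction
$G^j_b-G_b$, so it equals $(t/n_a)\partial_{H_j}$ if $b=a$ and zero otherwise.
Each $r_s=1$ in a pattern therefore supplies a factor of at most $n^{-1}$.
Apart from these factors and $u_\pi$, the term for $\pi$ is an average of
derivatives of $T$ of order $m+1$.
The bound (\ref{bound}) applies to these, since $EG=F$ and $Ey_i^j=F_{a(i)}$.
So, the term has mean absolute value $O(n^{-d(\pi)-e(\pi)})$, uniformly in $j$
and $t$.
By (\ref{count}), the integer $d(\pi)+e(\pi)$ is at least $\lceil m/2\rceil$.
Hence $E|\eta_j|=n_{a(j)}^{-1}O(n^{-\lceil m/2\rceil})$.
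Since $\sum_jn_{a(j)}^{-1}=k$, the first claim follows.
\done

\begin{note}
The small steps are essential here.
A single step from $F$ to $\hF$ would bring in powers of $\hF-F$.
For bounded derivatives the natural norm is total variation, and in that norm
$\hF-F$ does not tend to zero when $F$ is continuous.
\end{note}

\section{Estimates of bias $O(n^{-p})$}

We now {\it define} $n^{-i}T_i$ as the part of total degree $i$ in
$1/n_1,\ldots,1/n_k$ of the formal sum
\begin{equation}
\sum_{\pi\ {\rm proper}}u_\pi\,T[\pi],
\label{series}
\end{equation}
and show below that this agrees with (\ref{iter}).
Only the finitely many proper patterns with $d(\pi)\leq i$ contribute, and these
have $|\pi|\leq2i$ by (\ref{count}).
Their coefficients in $T_i$ are polynomials in the $\lambda_a$, and so are
bounded.

For $k=1$ and nonempty $\pi$, the weight $u_\pi$ is a constant times
$n^{\ell-1}/(n-1)_{|\pi|-1}$.
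For $d(\pi)\leq i\leq|\pi|-1$, the ratios $(n-1)_{|\pi|-1}/(n-1)_i$ are
polynomials in $n$ of degrees $\ell-1,\ldots,0$.
So, for constants $b_{\pi i}$,
\begin{equation}
u_\pi=\sum_{i=d(\pi)}^{|\pi|-1}b_{\pi i}/(n-1)_i.
\label{b}
\end{equation}
Take $b_{\pi i}=0$ for other $i$.
Put $S_0=T$, $S_i=\sum_{\pi\ {\rm proper}}b_{\pi i}T[\pi]$ for $i\geq1$, and
$S_{np}=\sum_{i=0}^{p-1}S_i/(n-1)_i$.

\begin{theorem}
\label{th:main}
Let $k\geq1$ and $p\geq1$, and let $T$ be $2p$-smooth.

(a) The estimate $T_{np}(\hF)=\sum_{i<p}n^{-i}T_i(\hF)$ uses only derivatives of
order at most $2p-2$, and $ET_{np}(\hF)=T(F)+O(n^{-p})$.

(b) The expansion (\ref{exp}) holds, and $T_0,\ldots,T_{p-1}$ are the
functionals given by the iteration (\ref{iter}).

(c) With $a$, $b$, $c$ summed over $1,\ldots,k$, the first corrections (those
with $i<p$ being used) are
\begin{align*}
T_1&=-\sum\lambda_aT[a^2]/2,\\
T_2&=\sum\lambda_a^2\left\{T[a^3]/3-T[a^2]/2\right\}
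+\sum\lambda_a\lambda_bT[a^2b^2]/8,\\
T_3&=\sum\lambda_a^3\left\{-T[a^2]/2+T[a^3]-T[a^4]/4+T[a^2a^2]/2\right\}\\
&\quad+\sum\lambda_a\lambda_b^2\left\{T[a^2b^2]/4-T[a^2b^3]/6\right\}
-\sum\lambda_a\lambda_b\lambda_cT[a^2b^2c^2]/48.
\end{align*}

(d) If $k=1$, then $S_{np}(\hF)$ also has bias $O(n^{-p})$.
It is unbiased if $T$ is a polynomial of degree at most $p$ and $n\geq p$.
The first corrections are
\begin{align*}
S_1&=-T[1^2]/2,\qquad S_2=T[1^3]/3+T[1^21^2]/8,\\
S_3&=-T[1^4]/4+3T[1^21^2]/8-T[1^21^3]/6-T[1^21^21^2]/48.
\end{align*}
\end{theorem}

\proof
(a) By Theorem \ref{th:bias}, $\widehat{V}_{2p-1}$ has bias $O(n^{-p})$.
By (\ref{bound}), $E|T[\pi](\hF)|=O(1)$.
So, the bias remains $O(n^{-p})$ if each weight in $\widehat{V}_{2p-1}$ is
changed by $O(n^{-p})$.
Dropping the terms of degree $p$ or more from each $u_\pi$ is such a change, and
it gives $T_{np}(\hF)$.

(b) By Appendix A, if $T$ is $2r$-smooth and $i\leq r$, then $T_i$ is a linear
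combination of $2(r-i)$-smooth functionals with bounded coefficients.
So, treating the $\lambda_a$ as constants, we may define $C_r$, linear in $T$, by
\begin{equation}
C_0(F,T)=T(F),\qquad C_r(F,T)=-\sum_{i=1}^rC_{r-i}(F,T_i).
\label{C}
\end{equation}
Part (a) says that
\[
ET(\hF)=T(F)-\sum_{i=1}^{p-1}n^{-i}ET_i(\hF)+O(n^{-p}).
\]
For $p=1$ this is (\ref{exp}).
For $p>1$, induction on $p$ lets us expand each $ET_i(\hF)$ with error
$O(n^{i-p})$, and (\ref{exp}) follows from (\ref{C}).
The $C_r$ depend on the sample sizes only through the $\lambda_a$.
Letting $n\to\infty$ with these fixed shows that they are the only such
coefficients for which (\ref{exp}) holds.
Finally, since $C_0(F,T_r)=T_r(F)$, the recursion (\ref{C}) is (\ref{iter})
rearranged.

(c) Put $z_a=1/n_a$.
By (\ref{u}), up to terms of degree four, the nonempty proper patterns with
$d(\pi)\leq3$ have the following weights, where $I$ is the indicator function.
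\[
\begin{array}{ll@{\qquad}ll}
a^2: & -(z_a+z_a^2+z_a^3)/2, &
a^2b^2: & z_az_b\{1+z_a+z_b+4z_aI(a=b)\}/8,\\[0.5ex]
a^3: & (z_a^2+3z_a^3)/3, &
a^2b^3,\ b^3a^2: & -z_az_b^2/12\ \mbox{ each},\\[0.5ex]
a^4: & -z_a^3/4, &
a^2b^2c^2: & -z_az_bz_c/48.
\end{array}
\]
Collect the terms of degrees one, two and three.

(d) Dropping the terms with $i\geq p$ from (\ref{b}) changes each weight by
$O(n^{-p})$, so the argument for (a) applies.
For a polynomial of degree at most $p$, only patterns with $|\pi|\leq p$
contribute, and for these nothing is dropped.
Then $S_{np}(\hF)=\widehat{V}_p$, which is unbiased by Theorem \ref{th:bias}.
For the formulas, (\ref{u}) gives
\[
u_{1^2}=-\frac{1}{2(n-1)},\qquad u_{1^3}=\frac{1}{3(n-1)_2},\qquad
u_{1^21^2}=\frac{n}{8(n-1)_3}=\frac{1}{8(n-1)_2}+\frac{3}{8(n-1)_3}.
\]
When $d(\pi)=3$, $b_{\pi3}$ is the leading coefficient listed in the proof of (c).
\done

The formulas in (c) and (d) are those of Section 4 of Withers and Nadarajah
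(2010).
The proof of (a) also covers the other rearrangements of $T_{np}$ in their
Note 4.1, since these change the weights by $O(n^{-p})$.

\begin{note}
The $C_r$ were not needed to find the estimates, but they too have a closed form.
By (\ref{C}) and Appendix A, $C_r(F,T)$ depends only on the derivatives of $T$
at $F$ of order at most $2r$.
So, we may replace $T$ by its Taylor polynomial at $F$ and expand the powers of
$\hF-F=\sum H_i/n_{a(i)}$ multinomially.
A term in which some $H_i$ occurs exactly once has mean zero.
Hence $n^{-r}C_r$ is the part of degree $r$ of
\[
\sum_{\pi\ {\rm proper}}\frac{1}{\ell!}\,
\frac{\prod_a(n_a)_{\ell_a}}{\prod_jr_j!\,n_{a_j}^{r_j}}\;T[\pi](F),
\qquad \ell_a=\#\{j:a_j=a\}.
\]
\end{note}

\section{Examples}

\begin{example}
\label{ex:means}
Let $T(G)=g(\mu)$, where $\mu=\mu(G)=\int h\,dG$ and $h$ takes values in $R^s$.
Using different coordinates of $h$ for different samples, this covers any
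function of finitely many moments of $F_1,\ldots,F_k$.
Suppose $g$ and its derivatives up to order $2p$ are continuous and
$O((1+|\mu|)^\beta)$ for some $\beta\geq0$.
Take
\[
K_r(G;x_1,\ldots,x_r)=g^{(r)}(\mu)\left[h(x_1),\ldots,h(x_r)\right],\qquad
w=(1+|h|)^{\beta+2p}.
\]
Bounding each factor by the largest one and using Jensen's inequality gives
(\ref{smooth}).
So, Theorem \ref{th:main} applies whenever $\int w\,dF<\infty$.

Here $T[\pi](\hF)$ is the array $g^{(|\pi|)}(\mu(\hF))$ contracted with the
central moments of $h$ of orders $r_1,\ldots,r_\ell$ in samples
$a_1,\ldots,a_\ell$.
So, for fixed $p$, the estimates take $O(N)$ calculations, which is $O(n)$ for
samples of comparable sizes.
\end{example}

\begin{example}
For a ratio of means, a standard deviation, a correlation or a return time, $g$
has singularities and $ET(\hF)$ need not exist.
As in Note 4.3 of Withers and Nadarajah (2010), the estimate must then be
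truncated.
Suppose that, on a known open set $B$ containing $\mu(F)$, $g$ agrees with a
function $\widetilde{g}$ having bounded continuous derivatives of orders
$0,\ldots,2p$.
Multiplying $g$ by a cutoff function provides $\widetilde{g}$ whenever $B$ has
compact closure inside an open set on which $g$ is $C^{2p}$.
Use $T_{np}(\hF)$ if $\mu(\hF)\in B$, and a fixed constant otherwise.

If $\int|h|^{4p}dF<\infty$, this estimate has bias $O(n^{-p})$.
Indeed, it differs from the estimate built from $\widetilde{g}$ only when
$\mu(\hF)\notin B$.
That event has probability $O(n^{-2p})$, by Markov's inequality and the standard
bound $E|\mu(\hF)-\mu(F)|^{4p}=O(n^{-2p})$.
The estimate built from $\widetilde{g}$ is at most a constant times
$\int(1+|h|)^{2p}d\hF$ in absolute value, so it has a bounded second moment.
The claim follows from the Cauchy--Schwarz inequality and Example \ref{ex:means}.
\end{example}

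\begin{note}
For a general $T$, the quantity $T[\pi](\hF)$ is an average over $\ell$-tuples of
observations, and its exact value may take more than $O(N)$ calculations.
Averaging instead over $N$ tuples drawn uniformly at random leaves its
expectation unchanged.
So, bias $O(n^{-p})$ can always be had from $O(N)$ evaluations of von Mises
derivatives.
\end{note}

\section*{Appendix A}

Here, we check that if $T$ is $q$-smooth and $|\pi|\leq q$, then $T[\pi]$ is
$(q-|\pi|)$-smooth, with the same $w$.

In (\ref{Tpi}), $G$ occurs as the point at which $T$ is differentiated, in the
directions $\delta_x-G_a$, and in the integrators $dG_a$.
The expression is affine in each occurrence of the last two kinds.
By the product rule, applying $\partial_H$ gives a finite sum of terms.
In each term, either $T$ is replaced by $\partial_HT$, or one of those
occurrences of $G_a$ is differentiated to give the $a$th component of $H$.

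So, a derivative of $T[\pi]$ of order $s\leq q-|\pi|$ is a finite sum of
integrals of derivatives of $T$ of order at most $|\pi|+s$.
Its kernel is a finite signed sum of functions obtained from the $K_r$ by
setting arguments equal, restricting arguments to one sample space, and
integrating arguments against components of $G$.
Each of these operations preserves the bound in (\ref{smooth}), apart from the
value of $c$.
On the convex hull of a finite subset of ${\cal G}$, that bound also gives an
integrable dominating function.
This justifies the differentiations under the integral sign and shows that the
derivatives are continuous.

\end{document}
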